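# Optimal Confidence Intervals for the Exponential Mechanism

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sun, Dong and Yi showed how to obtain a private confidence interval for a query answered by the exponential mechanism. For a unimodal, $l$-Lipschitz utility function of sensitivity $\Delta$ on $\{0,\dots,N\}$, with probability $1-\beta$ their interval contains the maximizer and loses at most $\frac{17\Delta}{\varepsilon}\log\frac{2N}{\beta}+2l$ in utility. In this paper, we remove the Lipschitz assumption and determine the smallest loss that a general-purpose mechanism can guarantee. For constant $\beta$, it is $\frac{4\Delta}{\varepsilon}\log\frac N\beta$ up to an *additive* $O(\Delta/\varepsilon)$, exactly twice the guarantee of the exponential mechanism itself. For arbitrary $\beta$, we determine it up to an additive doubly logarithmic term, and find that it changes form at $\beta=1/N$ and again at $\beta=1/N^2$. Our main tool is a capped exponential mechanism, whose tails do not pay the usual factor of two for normalization. We then apply our results to the median, graph pattern counting, and confidence boxes in higher dimensions.

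## 1 INTRODUCTION

Suppose an analyst sends the following query to a differentially private (DP) database:

```
SELECT median(Totalprice) FROM Orders;
```

Its global sensitivity is large, so the system may well answer it with the *exponential mechanism (EM)* [12]. Given a utility function $u(D,y)$ of sensitivity $\Delta$ over $y\in[N]=\{0,\dots,N\}$, the EM returns, with probability $1-\beta$, an answer whose utility is within $\frac{2\Delta}{\varepsilon}\log\frac{N+1}{\beta}$ of the best. The analyst cannot convert this guarantee into dollars, because the conversion depends on the private data. What the analyst needs is a *confidence interval (CI)* that is itself private.

Sun, Dong and Yi [13] formulated this problem and solved it with a mechanism called EMCI. Their main result on it [13, Theorem 3.4] assumes that $u(D,\cdot)$ is *well-behaved*: it is unimodal, it is $l$-Lipschitz, and it drops by more than $\frac{9\Delta}{\varepsilon}\log\frac{2N}{\beta}$ on each side of its maximizer. With probability $1-\beta$, the CI then contains the maximizer, and each of its points has utility within
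$$\frac{17\Delta}{\varepsilon}\log\frac{2N}{\beta}+2l \tag{1}$$
of the maximum. We call such a bound the *loss* of the CI. To our knowledge, (1) is still the best published loss for general utility functions. The follow-up work of Humphries et al. [9] is specific to the median and also needs the Lipschitz condition.

The term $2l$ can dominate (1). For the median of $n$ values with duplicates, $l=\Omega(n)$. Even when $l$ is small, (1) is more than eight times the loss of the EM, and it was not known how much of this is the true price of a CI.

### 1.1 Our Contributions

We determine this price. Define
$$\Lambda(N,\beta)=\begin{cases}4\log N+4\log\frac1\beta, & \beta\ge N^{-1};\\[2pt] 2\log N+6\log\frac1\beta, & N^{-2}\le\beta\le N^{-1};\\[2pt] 6\log N+4\log\frac1\beta, & \beta\le N^{-2}.\end{cases}$$
An *$(\alpha,\beta)$-CI* is a CI with loss $\alpha$ and failure probability $\beta$. A *generic* mechanism is one that, like the EM, reads only the utility scores and is private for all utility functions of sensitivity at most $\Delta$. Formal definitions are in Section 2.

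**Theorem 1.1.**

*(i) For any $N\ge2$, $\varepsilon>0$ and $\beta\in(0,1)$, there is a generic $\varepsilon$-DP mechanism that returns an $(\alpha,\beta)$-CI for every utility function of sensitivity at most $\Delta$, where*
$$\alpha\le\frac{\Delta}{\varepsilon}\Big(\Lambda(N,\beta)+O\big(\log(2+\log\min\{N,1/\beta\})\big)\Big).$$
*In addition, $\alpha\le\frac{8\Delta}{\varepsilon}\log\frac{(N+1)^2}{\beta}$, which is always smaller than (1).*

*(ii) For any $N\ge100$, $\varepsilon\le1$ and $\beta\le0.1$, every generic $\varepsilon$-DP mechanism that returns an $(\alpha,\beta)$-CI has*
$$\alpha\ge\frac{\Delta}{\varepsilon}\big(\Lambda(N,\beta)-O(1)\big),$$
*even if it only has to handle unimodal utility functions with a unique maximizer.*

In the usual range $\beta\ge1/N$, the lower bound also holds for one fixed utility function against all $\varepsilon$-DP mechanisms (Corollary 4.6). Table 1 summarizes the case of constant $\beta$.

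**Table 1: Utility loss for constant $\beta$.**

| Result | Output | Conditions on $u$ | Loss |
|---|---|---|---|
| EM [12] | Point | None | $\frac\Delta\varepsilon(2\log N+O(1))$ |
| EMCI [13] | CI | Well-behaved | $\frac\Delta\varepsilon(17\log N+O(1))+2l$ |
| Our upper bound | CI | None | $\frac\Delta\varepsilon(4\log N+O(1))$ |
| Our lower bound | CI | Even if unimodal | $\frac\Delta\varepsilon(4\log N-O(1))$ |

### 1.2 Other Related Work

As in [13], the database is fixed and the mechanism is the only source of randomness. CIs for population parameters [4, 6] are a different problem.

Our CI endpoints are related to private interior points and quasi-concave optimization [1, 3, 5, 10]. That line of work mainly concerns approximate DP and does not track constant factors. We borrow two ideas from it: searching over intervals of dyadic lengths, of which only a few per length can score well [3], and answering with an end or the middle of a tree node [10].

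From [13] we take the idea of aiming at a level a fixed distance below the maximum. Choosing several quantiles in one joint draw appears in [7]. Capping exponential weights at a constant and renormalizing is a known device in online learning [14]. Our cap instead depends on the data and decays faster than the weights. Our lower bounds use packing arguments [8], in the score-vector model used by McKenna and Sheldon [11] to study optimal selection.

## 2 PRELIMINARIES

### 2.1 Notation

A database $D$ is a multiset of $n$ tuples, and $D\sim D'$ means that $D'$ is obtained from $D$ by replacing one tuple. The output domain $\mathcal Y$ is finite, and equals $[N]$ unless stated otherwise. The utility function satisfies $|u(D,y)-u(D',y)|\le\Delta$ for all $y$ and all $D\sim D'$. Let
$$u_{\max}(D)=\max_y u(D,y),\qquad S_\alpha(D)=\{y:u(D,y)\ge u_{\max}(D)-\alpha\}.$$

**Definition 2.1.** A mechanism with output $L,R\in[N]$ returns an *$(\alpha,\beta)$-CI* if on every $D$, with probability at least $1-\beta$,
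$$S_0(D)\subseteq[L,R]\subseteq[\min S_\alpha(D),\max S_\alpha(D)].$$

If $u(D,\cdot)$ is unimodal, then $S_\alpha(D)$ is an interval. Every point of the CI then has utility at least $u_{\max}(D)-\alpha$, which is the guarantee in [13].

Logarithms are natural, $z_+=\max\{z,0\}$, and $O(\cdot)$ hides only absolute constants. Throughout, $N\ge2$ and
$$H=\lceil\log_2(N+1)\rceil,\qquad A=H\log2=\log N+O(1),\qquad B=\log(1/\beta).$$

### 2.2 Differential Privacy

**Definition 2.2.** A mechanism $\mathcal M$ is *$\varepsilon$-DP* if $\Pr[\mathcal M(D)=o]\le e^\varepsilon\Pr[\mathcal M(D')=o]$ for all $o$ and all $D\sim D'$. A *generic* $\varepsilon$-DP mechanism takes the score vector $v=u(D,\cdot)$ as its input, and satisfies this inequality for all inputs $v,v'$ with $\|v-v'\|_\infty\le\Delta$.

Along a path of $T$ such steps, the probability of an event changes by a factor of at most $e^{T\varepsilon}$. This is known as *group privacy*.

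## 3 CAPPED EXPONENTIAL MECHANISM

We first express each endpoint of the CI as a search problem on a monotone function. We then introduce the sampler used by both of our mechanisms.

### 3.1 Profiles

Fix $M>0$. A *profile* is a non-decreasing function $F$ on $\{0,\dots,2^H\}$ with $F(0)=-M$ and $F(2^H)=M$. A point $x<2^H$ is *good* if $F(x)<M$ and $F(x+1)>-M$. All other points are *bad*. Note that $|F(x)|<M$ implies that $x$ is good.

Let $\mathcal F$ be the convex set of $k$-tuples $\mathbf F=(F_1,\dots,F_k)$ of profiles, with the distance
$$\rho(\mathbf F,\mathbf F')=\max_i\Big(\max_x\,(F_i-F_i')(x)-\min_x\,(F_i-F_i')(x)\Big).$$
Each difference $F_i(x)-F_i(x')$ is 1-Lipschitz in $\rho$. So is each value $F_i(x)$, since $F_i(0)$ is fixed.

Given public maps $\phi_1,\dots,\phi_k:\mathcal Y\to[N]$, we define the profiles of $D$ by
$$g_D(y)=\frac{\varepsilon}{2\Delta}\big(u_{\max}(D)-u(D,y)\big),\qquad F_i(x)=\min\big(\{2M\}\cup\{g_D(y):\phi_i(y)\ge x\}\big)-M. \tag{2}$$

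**Lemma 3.1.** *If two score vectors differ by at most $\Delta$ in each entry, then their profiles satisfy $\rho(\mathbf F,\mathbf F')\le\varepsilon$. If $x$ is good for $F_i$ and $\alpha=4M\Delta/\varepsilon$, then*
$$\max_{y\in S_0(D)}\phi_i(y)\le x\le\max_{y\in S_\alpha(D)}\phi_i(y). \tag{3}$$

*Proof.* Let $\mu\in[-\Delta,\Delta]$ be the change in $u_{\max}$. Every $g_D(y)$ changes by an amount in $\frac{\varepsilon}{2\Delta}[\mu-\Delta,\mu+\Delta]$. This interval has length $\varepsilon$ and contains $0$, so the change in each minimum in (2) also lies in it. This proves the first claim.

For the second, $F_i(x+1)>-M$ says that no maximizer has $\phi_i(y)>x$. Also, $F_i(x)<M$ gives a $y$ with $\phi_i(y)\ge x$ and $g_D(y)<2M$. □

For a CI, we take $k=2$, $\phi_1(y)=y$ and $\phi_2(y)=N-y$. If $x_1,x_2$ are good, then $[N-x_2,x_1]$ satisfies the inclusions in Definition 2.1. Any output $x_i>N$ is bad, and we replace it by $N$. Our task is thus to find good points with $M$ as small as possible.

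We search in the dyadic tree. A *node* at *level* $j\in\{0,\dots,H\}$ is an interval $I=[I^-,I^+]=[a2^j,(a+1)2^j]\subseteq[0,2^H]$ with integer $a$. Level $j$ has $e^A2^{-j}$ nodes, and those at level 0 are *leaves*. A leaf has one *mark*, $I^-$. An internal node has three marks: its two ends and its midpoint. For $h\ge0$, the *deficit*
$$\operatorname{def}_h(I)=(h+F(I^-))_++(h-F(I^+))_+$$
measures how far $[F(I^-),F(I^+)]$ is from covering the *window* $[-h,h]$. It is 1-Lipschitz in $\rho$, because it equals
$$\max\{0,\ h+F(I^-),\ h-F(I^+),\ 2h+F(I^-)-F(I^+)\}.$$
Call $I$ *dead* if $F(I^+)=-M$ or $F(I^-)=M$. Call it *marginal* if $F(I^-)=-M<F(I^+)$ or $F(I^-)<M=F(I^+)$.

**Lemma 3.2.** *For any profile $F$:*

*(a) If $0\le t\le2h-1$, then each level has at most $1+t$ nodes with $\operatorname{def}_h(I)\le t$.*

*(b) The nodes with $F(I^-)<0<F(I^+)$ are nested.*

*(c) A dead node has $\operatorname{def}_h(I)\ge M+h$. Each level has at most two marginal nodes.*

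*(d) If $I$ is not dead and has a bad mark $x$, then $I$ is internal and marginal, and $|F(x)|=M$.*

*Proof.* On one level, the intervals $[F(I^-),F(I^+)]$ have disjoint interiors. One with deficit at most $t$ covers length at least $2h-t$ of the window. So there are at most $2h/(2h-t)\le1+t$ of them, which proves (a).

Two nodes that are not nested satisfy $I^+\le I'^-$ in some order, so (b) follows from monotonicity. Part (c) follows from the definitions and monotonicity. For (d), the mark of a leaf is good exactly when the leaf is not dead, and every bad point has $|F(x)|=M$. □

These definitions already remove $l$ from (1).

**Lemma 3.3.** *There is a generic $\varepsilon$-DP mechanism that returns an $(\alpha,\beta)$-CI with $\alpha=\frac{8\Delta}{\varepsilon}\log\frac{(N+1)^2}{\beta}$.*

*Proof.* Set $M=2\log((N+1)^2/\beta)$. Give a pair of leaves with marks in $[N]$ the cost $c=\max_i\operatorname{def}_0(I_i)$, where $I_i$ is evaluated in $F_i$. Sample a pair with probability proportional to $e^{-c/2}$. By Lemma 3.1, each weight and the total weight change by a factor of at most $e^{\varepsilon/2}$ between neighbors, which gives privacy.

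Since $F_i(N+1)=M$, some pair has cost 0. Any pair with a bad mark has cost at least $M$. The failure probability is therefore at most $(N+1)^2e^{-M/2}=\beta$. □

### 3.2 Capping

The weight $e^{-c/2}$ above reserves half of the privacy budget for normalization. We would like improbable outputs to decay like $e^{-c}$ instead. The idea is to leave their probabilities unnormalized, and let the few probable outputs absorb all of the normalization.

**Lemma 3.4.** *Let $r\ge0$, and let $c_o:\mathcal F\to[0,\infty)$ be finitely many costs, each 1-Lipschitz in $\rho$. Suppose that at every point of $\mathcal F$,*
$$\min_o c_o=0\qquad\text{and}\qquad\sum_{o:\,c_o\ge r}e^{-c_o}\le\tfrac14e^{-2r/3}. \tag{4}$$
*Then for each $\mathbf F$ there is a unique $\lambda\in(0,1]$ such that*
$$p_o(\mathbf F)=\min\big\{\lambda e^{-c_o/3},\ e^{2r/3-c_o}\big\} \tag{5}$$
*is a probability distribution. Moreover, $p_o(\mathbf F')\ge e^{-\rho(\mathbf F,\mathbf F')}p_o(\mathbf F)$ for all $o,\mathbf F,\mathbf F'$.*

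*Proof.* For $\lambda\in[0,1]$, each term (5) is continuous and non-decreasing in $\lambda$, and a term with $c_o=0$ equals $\lambda$. So the sum increases strictly from 0 to at least 1, and $\lambda$ is unique.

Let $S$ be the set of $o$ for which the second term attains the minimum at $\mathbf F$. Since $\lambda\le1$, each $o\in S$ has $c_o\ge r$. By (4), $m:=\sum_{o\in S}p_o(\mathbf F)\le1/4$.

Suppose first that $\delta=\rho(\mathbf F,\mathbf F')\le1$, and let $\lambda'$ be the normalizer at $\mathbf F'$. Bound $p_o(\mathbf F')$ by its second term on $S$ and by its first term outside $S$. This gives
$$1\le me^\delta+(1-m)\frac{\lambda'}{\lambda}e^{\delta/3},\qquad\text{so}\qquad\frac{\lambda'}{\lambda}\ge e^{-\delta/3}\,\frac{1-me^\delta}{1-m}\ge e^{-\delta/3}\,\frac{4-e^\delta}{3}.$$
Consequently, for every $o$,
$$\frac{p_o(\mathbf F')}{p_o(\mathbf F)}\ge\min\Big\{e^{-2\delta/3}\,\frac{4-e^\delta}{3},\ e^{-\delta}\Big\}\ge e^{-\delta-O(\delta^2)}.$$

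For an arbitrary pair at distance $\delta$, cut the segment between them into $T\ge\delta$ equal parts. The segment lies in $\mathcal F$, and each part has length $\delta/T$. Multiplying the bounds gives a ratio of at least $e^{-\delta-O(\delta^2/T)}$. Now let $T\to\infty$. □

We write $\mathrm{CapEM}(c,r)$ for a sample from (5). By Lemma 3.1, running it on the profiles of $D$ is a generic $\varepsilon$-DP mechanism. To verify (4), we will use the identity
$$\sum_oe^{-\max\{s,c_o\}}=\int_s^\infty e^{-t}\,|\{o:c_o\le t\}|\,dt. \tag{6}$$

## 4 TREE MECHANISMS

### 4.1 Private CI for General EM

Condition (4) requires that few outputs have small cost. This fails in Lemma 3.3, because a profile may be nearly flat over a long range. Our mechanism TreeCI selects a leaf only if the profile jumps across a wide window there, and otherwise moves up the tree. The window narrows as the level increases, so that only a few levels compete at a time.

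We describe TreeCI for any $k\ge2$ in Algorithm 1. The parameters $r$ and $\tau$ depend only on $k$ and $\beta$, and are fixed in the proof of Theorem 4.2.

---
**Algorithm 1: TreeCI.**

**Input:** $\varepsilon,\beta,u,\phi_1,\dots,\phi_k,D$

1. Set $w=(k-1)A+\max\{A,\tau\}+r$, $M=w/2+\tau$, and $h_j=w/2-j/4$ for $0\le j\le H$.
2. Compute the profiles (2).
3. A *candidate* is a pair $(I,x)$, where $x$ is a mark of the node $I$. Its cost in a profile $F$ is
$$c(I,x)=\begin{cases}\operatorname{def}_{h_0}(I),&I\text{ is a leaf};\\ \max\{\operatorname{def}_{h_j}(I),\ |F(x)|-h_{j-1}\},&I\text{ is at level }j\ge1.\end{cases}$$
4. An *outcome* consists of one candidate for each profile. Its cost is the largest of their $k$ costs.
5. Draw an outcome by $\mathrm{CapEM}(c,r)$ and **return** its marks $x_1,\dots,x_k$.

---

All costs are nonnegative and 1-Lipschitz. Since $w\ge2A$, we have $2H/5\le h_j\le M$ for all $j$.

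**Lemma 4.1.** *In every profile, some candidate has cost 0. For $t\ge0$, the number of candidates of cost at most $t$ is at most*
$$24\big((1+t)^2+e^A\min\{1,4^{t-w}\}\big).$$

*Proof.* The root has $\operatorname{def}_{h_H}=0$. Take the lowest level $j$ with a node $I$ such that $\operatorname{def}_{h_j}(I)=0$. If $j=0$, we are done. Otherwise, suppose all three marks of $I$ had $|F(x)|>h_{j-1}$. Since $F(I^-)<0<F(I^+)$, one child of $I$ would have $\operatorname{def}_{h_{j-1}}=0$, a contradiction. So some mark of $I$ gives cost 0.

Next, we show that at most $8t+2$ levels contain a candidate of cost at most $t$. If $t\ge h_H$, this holds because $H+1\le1+5t/2$. Let $t<h_H$, and take two such candidates $(I,x)$ and $(I',x')$ at levels $j<j'$. We have
$$F(I^-)\le-(h_j-t)<0<h_j-t\le F(I^+),$$
and similarly for $I'$. By Lemma 3.2(b), $I$ is contained in a child of $I'$, so $x'$ is not interior to $I$. Hence
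$$h_j-t\le|F(x')|\le h_{j'-1}+t.$$
This gives $j'-j\le8t+1$, as claimed.

By Lemma 3.2(a), the levels with $2h_j\ge t+1$ thus contribute at most $3(1+t)(8t+2)\le24(1+t)^2$ candidates. Every other level has $j>2(w-t-1)$, and level $j$ has at most $3e^A2^{-j}$ candidates in all. Summing this geometric series gives at most $24e^A\min\{1,4^{t-w}\}$. □

**Theorem 4.2.** *For any $k\ge2$, $\varepsilon>0$ and $\beta\in(0,1)$, TreeCI is generic and $\varepsilon$-DP. On any $D$, with probability at least $1-\beta$, all of $x_1,\dots,x_k$ satisfy (3) with*
$$\alpha=\frac\Delta\varepsilon\Big(2(k-1)A+2\max\{A,B\}+4B+O\big(k\log(k+B)\big)\Big).$$

*Proof.* For any $m$ of the profiles, where $1\le m\le k$, let
$$\Sigma_m(s)=\sum e^{-\max\{s,\,c(o_1),\dots,c(o_m)\}},$$
where the sum ranges over all choices of one candidate for each of these profiles. We have
$$\int_s^\infty(1+t)^{2k}e^{-t}dt\le e\,(2k)!\,(1+s)^{2k}e^{-s},\qquad\int_s^\infty\min\{1,4^{t-w}\}e^{-t}dt\le4e^{-\max\{s,w\}}.$$
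The first bound uses $1+t\le(1+s)(1+t-s)$, and the second uses $1+1/(\log4-1)<4$. Combining them with (6), Lemma 4.1 and $(a+b)^m\le2^m(a^m+b^m)$, we obtain for $s\ge0$
$$\Sigma_m(s)\le K\Big((1+s)^{2k}e^{-s}+e^{mA-\max\{s,w\}}\Big),\qquad K:=3\cdot48^k(2k)!. \tag{7}$$

For privacy, let $r$ be the least positive integer with $8K(1+r)^{2k}\le e^{r/3}$. Then $r=O(k\log k)$. Since $w\ge kA+r$, the sum in (4) is at most
$$\Sigma_k(r)\le2K(1+r)^{2k}e^{-r}\le\tfrac14e^{-2r/3}.$$
An outcome of cost 0 exists by Lemma 4.1. Both facts hold on all of $\mathcal F$, so Lemma 3.4 applies.

For correctness and utility, let $\tau\ge1$ and fix $i$. By (5), the probability that $x_i$ is bad is at most $e^{2r/3}\sum_o\Sigma_{k-1}(c(o))$, where $o$ ranges over the candidates for $F_i$ with a bad mark. By Lemma 3.2(d), these are of two kinds.

*Dead nodes.* At level $j$, their cost is at least $M+h_j=\tau+w-j/4$. Each profile has at most $6e^A$ candidates, so their contribution to the sum is at most
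$$(6e^A)^{k-1}\sum_{j\ge0}3e^A2^{-j}e^{-\tau-w+j/4}\le Ke^{-\tau}.$$

*Marginal internal nodes.* There are at most six such candidates at level $j\ge1$, each of cost at least $M-h_{j-1}=\tau+(j-1)/4$. The function $\Sigma_{k-1}$ is non-increasing, so by (7) they contribute at most
$$6K(1+\tau)^{2k}e^{-\tau}\sum_{j\ge0}(1+j/4)^{2k}e^{-j/4}+6KHe^{-\max\{A,\tau\}}.$$
The series is $k^{O(k)}$. Also $He^{-\max\{A,\tau\}}\le2\tau e^{-\tau}$, because $H\le2A$ and $ze^{-z}$ decreases for $z\ge1$.

A union bound over $i$ now bounds the failure probability by $k^{Ck}(1+\tau)^{2k}e^{-\tau}$ for an absolute constant $C$. Let $\tau$ be the least positive integer that makes this at most $\beta$. Then $\tau=B+O(k\log(k+B))$. The theorem follows from Lemma 3.1, since $4M=2w+4\tau$. □

*Remark.* For $k=2$, TreeCI can be run efficiently. Suppose $u(D,\cdot)$ is given as $m$ constant pieces. The candidates on each level then form $O(m)$ groups of equal cost. After sorting all groups, prefix counts give the number of outcomes of each cost. The capped outcomes form a suffix of this order, so one scan finds $\lambda$. We then sample a cost, followed by a uniform outcome of that cost. This takes $O(mH\log(mH))$ operations on real numbers.

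### 4.2 Private CI for Very Small $\beta$

TreeCI can fail by pairing a marginal node in one profile with any of about $N$ leaves in the other. To suppress these outcomes, it widens its window once $B>A$. For very small $\beta$, it is cheaper to tolerate them by increasing $M$, and to make the window as narrow as possible.

Our second mechanism, PairCI, does so for $k=2$. It starts from a window of width about $A$, although there are about $e^{2A}$ pairs of nodes. It keeps the number of cheap outcomes small by admitting a deep pair only if the pair has deep ancestors that cover the wider windows.

The *depth* of a level-$j$ node is $H-j$. For a pair $J=(I_1,I_2)$ of nodes, let $\operatorname{dep}(J)$ be the sum of their depths. Write $J\subseteq J'$ for containment in both coordinates. A deficit or cost of $J$ means the larger of its values on $I_1$ in $F_1$ and on $I_2$ in $F_2$. In this subsection, we use only one mark $x(I)$ per node: $I^-$ for a leaf, and the midpoint otherwise. The parameters $r$ and $M$ in Algorithm 2 are fixed in the proof.

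---
**Algorithm 2: PairCI.**

**Input:** $\varepsilon,\beta,u,D$

1. Compute the profiles (2). For $0\le i\le H$, set $t_i=A+i\log2+r$ and $z_i=(t_i+1)/2$.
2. Set $c_i(I)=\operatorname{def}_{z_i}(I)$ for a leaf, and $c_i(I)=\max\{\operatorname{def}_{z_i}(I),|F(x(I))|-z_i\}$ otherwise.
3. A *shallow outcome* is $(J,i)$ with $\operatorname{dep}(J)\le H-i$. Its cost is $c_i(J)$.
4. A *deep outcome* is $(J,*)$ with $\operatorname{dep}(J)\ge H$. Its cost is
$$\max\Big\{c_0(J),\ \max_{0\le i\le H}\ \min_{J'\supseteq J:\ \operatorname{dep}(J')\ge H-i}\operatorname{def}_{z_i}(J')\Big\}.$$
5. Draw an outcome by $\mathrm{CapEM}(c,r)$ and **return** its two marks.

---

**Theorem 4.3.** *For any $\varepsilon>0$ and $\beta\in(0,1)$, PairCI is generic and $\varepsilon$-DP, and yields an $(\alpha,\beta)$-CI with $\alpha=\frac\Delta\varepsilon\big(6A+4B+O(\log H)\big)$.*

*Proof.* We will choose $M\ge z_H$. The costs are nonnegative, and they are 1-Lipschitz as maxima and minima of 1-Lipschitz functions. For privacy, we verify (4).

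In each profile, the nodes with $\operatorname{def}_{z_i}=0$ include the root and are nested. Let $J_i$ be the pair of smallest such nodes. Then $c_i(J_i)=0$, because a midpoint with $|F|>z_i$ would give a child of deficit 0. Also $J_0\subseteq J_i$ for all $i$. If $\operatorname{dep}(J_i)\le H-i$ for some $i$, then $(J_i,i)$ has cost 0. Otherwise $(J_0,*)$ has cost 0, with $J'=J_i$ in the $i$-th minimum.

Let $V(t)$ be the number of outcomes of cost at most $t$, and put $G=(H+1)^2(1+t)^2$. We use two counts. First, if $t\le t_i$, then at most $G$ pairs have $\operatorname{def}_{z_i}\le t$, by Lemma 3.2(a). Second, there are at most $2(H+1)2^{H-i}$ shallow outcomes with index $i$. Noting that $e^{t_i-r}=2^{H+i}$, we distinguish three cases.

- If $t\le t_0$, then $V(t)\le(H+2)G$.
- If $t_{i-1}<t\le t_i$, the shallow outcomes number at most $4(H+1)2^H\le4(H+1)e^{t-r}$. Each deep outcome of cost at most $t$ is contained in one of at most $G$ pairs $J'$ of depth at least $H-i$. Each such $J'$ contains at most $4\cdot2^{H+i}\le8e^{t-r}$ pairs. Thus $V(t)\le12Ge^{t-r}$.
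- If $t>t_H$, we count all outcomes and get $V(t)\le8\cdot4^H=8e^{t_H-r}$.

By (6), the sum in (4) is at most $\int_r^\infty e^{-t}V(t)\,dt=O((H+r)^6e^{-r})$. So (4) holds with $r=C\log H$ for a large enough absolute constant $C$.

For correctness and utility, we sum $e^{-c_o}$ over the outcomes with a bad mark, using Lemma 3.2(c) and (d).

- A shallow one with index $i$ costs at least $M-z_i$. Since $e^{z_i}=2^{i/2}e^{z_0}$, these contribute at most $\sum_i2(H+1)2^{H-i}e^{z_i-M}=O(He^{A+z_0-M})$.
- A deep one with a dead node costs at least $M+z_0$. These contribute at most $4e^{2A-z_0-M}\le4e^{A+z_0-M}$, because $2z_0\ge A$.
- Every other deep one has a marginal internal node and costs at least $M-z_0$. There are at most $8He^A$ of them.

By (5), the failure probability is $O(He^{2r/3+A+z_0-M})$. This is at most $\beta$ if $M=B+A+z_0+C'\log H$ for a large enough absolute constant $C'$. This choice satisfies $M\ge z_0+A/2=z_H$ and $4M=6A+4B+O(\log H)$. □

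*Proof of Theorem 1.1(i).* Use Theorem 4.2 with $k=2$ if $\beta\ge N^{-2}$, and Theorem 4.3 otherwise. Use Lemma 3.3 instead whenever its bound is smaller. The choice depends only on public parameters. □

### 4.3 Private CI for General EM: Lower bounds

We now show that all three branches of $\Lambda$ are necessary. Assume $N\ge100$, $\varepsilon\le1$ and $\beta\le0.1$, and fix a generic $\varepsilon$-DP mechanism that returns an $(\alpha,\beta)$-CI. Put
$$\nu=\lfloor N/2\rfloor,\qquad\bar\alpha=\frac{\varepsilon\alpha}{2\Delta},\qquad t=\log\frac1{9\beta}>0.$$
For $a\in\{0,\dots,\nu-1\}$ and $b\in\{\nu+1,\dots,2\nu\}$, the *staircase* with heights $(p,q,p',q')$, where $p\le q$ and $p'\le q'$, is the following function $g$.

| $y$ | $[0,a)$ | $[a,\nu)$ | $\nu$ | $(\nu,b]$ | $(b,N]$ |
|---|---|---|---|---|---|
| $g(y)$ | $q$ | $p$ | $0$ | $p'$ | $q'$ |

Each proof below fixes the heights, and writes $\Pr_{ab}$ for the output distribution on $v_{ab}=-\frac{2\Delta}{\varepsilon}g$.

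An *$s$-move* either raises some heights by $s$ or lowers some heights by $s$, giving a staircase $g'$. Its *target* is the vector $-\frac{2\Delta}{\varepsilon}(g'-s/2)$ in the first case and $-\frac{2\Delta}{\varepsilon}(g'+s/2)$ in the second. The target is within $s\Delta/\varepsilon$ of $v_{ab}$ in the maximum norm. We reach it in $\lfloor s/\varepsilon\rfloor+1$ equal steps, each strictly shorter than $\Delta$. By group privacy, for every event $E$,
$$\Pr\nolimits_{ab}[E]\le e^{s+1}\Pr\nolimits_{\rm target}[E]. \tag{8}$$

If a move lowers $p$ to 0, we use the slack in its last step to add a tiny fixed amount to the score of $a$. This makes $a$ the unique maximizer of the target. We treat $p'$ and $b$ in the same way. All vectors on the paths below are then unimodal and have a unique maximizer.

**Theorem 4.4.** $\alpha\ge\frac\Delta\varepsilon(4\log N+4B-O(1))$.

*Proof.* Let $m=2\log\nu-4>0$, and suppose that $\bar\alpha<2t+m$. Use the heights $(t,t+m,t,t+m)$, and consider three $t$-moves:

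- Lowering $p$ to 0 makes $L>a$ a failure.
- Lowering $p'$ to 0 makes $R<b$ a failure.
- Raising $q$ and $q'$ to $2t+m$ makes "$L<a$ or $R>b$" a failure.

By (8), each of these events has probability at most $e^{t+1}\beta=e/9$ under $\Pr_{ab}$. Hence $\Pr_{ab}[(L,R)=(a,b)]\ge1-e/3>0.09$.

The $m$-move that lowers $q$ and $q'$ to $t$ has the same target for all $a,b$. The events $(L,R)=(a,b)$ are disjoint, so (8) gives $0.09\nu^2\le e^{m+1}=e^{-3}\nu^2$, a contradiction. Thus $\bar\alpha\ge2t+m$. □

The next bound exploits an interaction between the two endpoints. If the right endpoint must identify $b$, then a mistake at the left endpoint can occur in $\nu$ disjoint ways, which together have probability at most $\beta$.

**Theorem 4.5.** $\alpha\ge\frac\Delta\varepsilon\big(\min\{2\log N+6B,\ 6\log N+4B\}-O(1)\big)$.

*Proof.* Let $s=\log(\nu/\beta)-4>0$ and $m=\log\nu-3>0$. Suppose that $\bar\alpha<\min\{2t+s,\,2s+m\}$. Use the heights $(s,s+m,t,t+s)$.

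The $t$-move lowering $p'$ to 0 makes $R<b$ a failure, and the $t$-move raising $q'$ to $2t+s$ makes $R>b$ a failure. Hence $\Pr_{ab}[R=b]\ge1-2e/9>0.39$.

Now fix $a$. The $s$-move that lowers $p$ to 0 and $q'$ to $t$ has a target independent of $b$, at which $L>a$ is a failure. Applying (8) to disjoint events gives
$$\sum_b\Pr\nolimits_{ab}[L>a,\ R=b]\le e^{s+1}\beta=e^{-3}\nu<0.05\nu.$$
The $s$-move that raises $q$ to $2s+m$ and $p'$ to $t+s$ also has a target independent of $b$, at which $L<a$ is a failure. So the same bound holds with $L<a$. Therefore
$$\sum_{a,b}\Pr\nolimits_{ab}[L=a]>(0.39-0.1)\nu^2=0.29\nu^2.$$

Finally, fix $b$. The $m$-move that lowers $q$ to $s$ has a target independent of $a$. So $\sum_a\Pr_{ab}[L=a]\le e^{m+1}=e^{-2}\nu<0.14\nu$. Summing over $b$ gives a contradiction. Thus $\bar\alpha\ge\min\{2t+s,2s+m\}$, which is the stated bound. □

Taking the larger of the bounds in Theorems 4.4 and 4.5 proves Theorem 1.1(ii). For $\beta\ge1/N$, we can also drop the assumption that the mechanism is generic.

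**Corollary 4.6.** *For $N,\varepsilon,\beta$ as above, there are a database domain and a utility function of sensitivity at most $\Delta$, always unimodal with a unique maximizer, for which the bound of Theorem 4.4 holds against every $\varepsilon$-DP mechanism.*

*Proof.* Arrange the paths in the proof of Theorem 4.4 as a tree whose vertices are labeled by score vectors. The root is the common target, one path leads from it to each $v_{ab}$, and three more paths leave each $v_{ab}$.

Let $n$ be the number of edges, and let the tuples be pairs (edge, bit). For a vertex $x$, the database $D_x$ has one tuple per edge, with bit 1 exactly on the path from the root to $x$. The replacement distance $\operatorname{dist}(D_x,D_{x'})$ equals the tree distance from $x$ to $x'$.

We extend the map $f(D_x)=x$ to all databases of $n$ tuples without increasing distances, by the standard argument of [2]. Add the databases one at a time. For a new $D$, consider the balls with center $f(D')$ and radius $\operatorname{dist}(D,D')$, over all $D'$ already mapped. They intersect pairwise by the triangle inequality. Pairwise intersecting subtrees of a finite tree share a vertex, which we take as $f(D)$.

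Let $u(D,\cdot)$ be the label of $f(D)$. This function has sensitivity at most $\Delta$. Every path used in Theorem 4.4 is now a path of neighboring databases, so the same proof applies. □

*Remark.* The constant 4 is optimal even for the well-behaved functions of [13]. Let $\sigma=\lceil\frac{10}{\varepsilon}\log\frac{2N}{\beta}\rceil$, assume $N\ge102\sigma$, and take the function of Corollary 4.6 on $[\lfloor N/\sigma\rfloor-2]$. All its scores exceed $u_{\max}(D)-\sigma\Delta$. Add a point with this score at each end, place the points $\sigma$ apart, interpolate linearly, and extend by a constant up to $N$. The result is well-behaved with $l=\Delta$, and its sensitivity is still at most $\Delta$. Any CI for it restricts to a CI on the original points, so $\alpha\ge\frac{4\Delta}{\varepsilon}(\log\frac N\beta-\log\sigma-O(1))$.

## 5 APPLICATIONS

### 5.1 Private CI for Median

As in [13], let $-u(D,y)$ be the number of tuples that must be changed to make $y$ the median. This function is unimodal, has $\Delta=1$, and its loss is the rank error. For constant $\beta$, every point of our CI has rank error at most $(4\log N+O(1))/\varepsilon$, and duplicates need no special treatment.

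In comparison, EMCI first expands the domain to remove duplicates, and obtains $\frac{17}{\varepsilon}\log\frac{2nN}{\beta}+2$. Humphries et al. [9, Appendix B] estimate about $\frac{12}{\varepsilon}\log\frac{2N}{\beta}$ ranks per side for their mechanism on duplicate-free data. Our lower bounds do not cover this particular utility function, so we do not claim optimality for the median.

### 5.2 Graph Pattern Counting

The ladder function [15] for a pattern $P$ in a graph with $n$ edges is unimodal and has $\Delta=1$. With $N=n^{|P|}$ as in [13] and constant $\beta$, the leading term of the loss drops from $17|P|\log n/\varepsilon$ to $4|P|\log n/\varepsilon$.

### 5.3 Confidence Boxes

For $\mathcal Y=[N]^d$, it is suggested in [13] to compute a separate CI in each dimension. Splitting the privacy budget multiplies the entire loss by $d$, including the $\log(1/\beta)$ term. TreeCI handles all sides at once, and its leading term is again twice that of the EM.

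**Corollary 5.1.** *For $\beta\ge1/N$, there is a generic $\varepsilon$-DP mechanism that returns a box which, with probability at least $1-\beta$, contains $S_0(D)$ and lies in the bounding box of $S_\alpha(D)$, where*
$$\alpha=\frac{4\Delta}{\varepsilon}\Big(\log\frac{N^d}{\beta}+O\big(d\log(2d+B)\big)\Big).$$
*For $N\ge100$, $\varepsilon\le1$ and $\beta\le0.1$, every such mechanism has $\alpha\ge\frac{4\Delta}{\varepsilon}\big(\log\frac{N^d}{\beta}-O(d)\big)$.*

*Proof.* For the upper bound, apply Theorem 4.2 to the $k=2d$ maps $y_i$ and $N-y_i$.

For the lower bound, repeat the proof of Theorem 4.4 with $m=2d\log\nu-4$, letting $a$ and $b$ be vectors with coordinates in the same ranges as before. Set $g=0$ at $(\nu,\dots,\nu)$, $g=t$ on the rest of the box $[a,b]$, and $g=t+m$ outside it. The first two moves lower the whole box to 0 and break the tie at corner $a$ or corner $b$, respectively. The third raises the outside to $2t+m$. So the output equals $[a,b]$ with probability above $0.09$. There are $\nu^{2d}$ boxes, and the last step is unchanged. □

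## 6 CONCLUSION AND FUTURE WORK

We have determined the optimal loss of a general-purpose private CI for the exponential mechanism, up to an additive $O(\Delta/\varepsilon)$ at any fixed confidence level of at least 90%. Three questions remain. First, we have neither optimized the additive constants nor run experiments, and the gain on domains of moderate size will be smaller than the asymptotic factor $17/4$. Second, we do not know whether the doubly logarithmic term in Theorem 1.1 is necessary. Third, for $\beta<1/N$ our matching lower bound is proved only for generic mechanisms, and it would be interesting to see whether a mechanism with access to the database itself can do better.
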